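# On the Number of Linear Inequalities Needed to Replace the Four-Point Conditions for Unrooted Binary Trees

Claude

*Autonomous unpublished manuscript*

**Abstract** Catanzaro, Pesenti, Sapucaia, and Wolsey characterized the *Path-Length Matrices* (PLMs) of *Unrooted Binary Trees* (UBTs) with $n$ leaves by integrality, symmetry, the strong triangle inequalities, Kraft's equalities, and the disjunctive strong four-point conditions. They asked whether fewer, possibly linear, conditions on the path-lengths would do. Here, we study how many linear inequalities in the entries of the matrix, without auxiliary variables, are needed to replace the four-point conditions when the other conditions are kept. If the nonlinear manifold equation satisfied by all PLMs is also imposed, the answer is $n^{\Theta(\log n)}$. The lower bound allows arbitrary supports and real coefficients. The upper bound uses inequalities on $O(\log n)$ leaves each, which is also optimal. If the manifold equation is not imposed, at least $2^{n^{1/21}}$ inequalities are needed for large $n$.

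**Keywords** polyhedral combinatorics · path-length matrices · Kraft's equality · four-point conditions · relaxation complexity · balanced minimum evolution

## 1 Introduction

A UBT is a tree whose internal nodes all have degree 3. Its PLM $\tau$ records the number of edges $\tau_{xy}$ between any two leaves $x$ and $y$. The set $\Theta_n$ of PLMs of order $n$ is the feasible set of the *Balanced Minimum Evolution Problem* (BMEP), and its description determines how that problem can be formulated.

Let $\mathcal K_n$ be the set of symmetric matrices of order $n$, with null diagonal and integer entries in $[2,n-1]$ elsewhere, that satisfy the *strong triangle inequalities* and *Kraft's equalities*

$$\tau_{xy}+\tau_{yz}-\tau_{xz}\ge 2,\qquad \sum_{y\ne x}2^{-\tau_{xy}}=\frac12 . \tag{1}$$

Let $\mathcal M_n$ be the set of matrices in $\mathcal K_n$ that also satisfy the *manifold equation*

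$$\sum_x\sum_{y\ne x}\tau_{xy}2^{-\tau_{xy}}=2n-3. \tag{2}$$

Then $\Theta_n\subseteq\mathcal M_n\subseteq\mathcal K_n$. Catanzaro, Pesenti, Sapucaia, and Wolsey [3] proved that $O(n^3)$ disjunctive conditions, which strengthen Buneman's four-point conditions [1], single out $\Theta_n$ within $\mathcal K_n$. In their Section 9 they ask for a smaller, possibly linear, set of conditions on the path-lengths. They also remark that (2) has no role in their characterization.

Here, we address the linear version of their question. For $\mathcal A\in\{\mathcal K_n,\mathcal M_n\}$, let $\rho(\mathcal A)$ be the least size of a system of linear inequalities in the entries $\tau_{xy}$ whose solutions in $\mathcal A$ are exactly the PLMs. We show that

$$\rho(\mathcal M_n)=n^{\Theta(\log n)}\qquad\text{and}\qquad \rho(\mathcal K_n)\ge 2^{n^{1/21}}\ \text{ for large } n.$$

Thus no linear system of polynomial size in these variables can replace the four-point conditions. Moreover, the single equation (2) lowers the required size from at least stretched-exponential to quasi-polynomial. The results are asymptotic and their constants are very large. They do not apply to formulations with auxiliary variables, such as the polynomial-size Formulation 1 of [3].

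After some background, Section 2 collects the facts that we use. Section 3 constructs matrices that are not PLMs but contain no small evidence of this. Section 4 derives the lower bounds, Section 5 proves the upper bound, and Section 6 lists open questions.

### Some background on characterizations of $\Theta_n$

The necessity of (1) and (2) is discussed in [4]. Catanzaro, Pesenti, and Ronco [2] showed that the four-point conditions can be dropped for $n\le 11$. They also announce a second characterization, by linear conditions drawn from the topology of UBTs. A matrix in $\mathcal M_{12}\setminus\Theta_{12}$ appears in [3]. Chindelevitch, Penn, and Bhatt [6] showed, with computer assistance, that it is unique up to relabelling. They explain it by expanding the indices of a smaller matrix into cherries, and we use the inverse of that operation. We know of no earlier superpolynomial lower bound on $\rho(\mathcal M_n)$ or $\rho(\mathcal K_n)$, and of no subexponential upper bound on $\rho(\mathcal M_n)$.

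The quantity $\rho$ is a variant of the *relaxation complexity* of Kaibel and Weltge [8], with $\mathcal A$ in place of the integer lattice. The strategy of passing from inequalities on few variables to all small systems is familiar from Chan, Lee, Raghavendra, and Steurer [5], although our argument for it is different.

## 2 Notation and known results

For distinct indices $j,x,y$ of a symmetric matrix $\tau$, the *Gromov product* is

$$(x|y)_j=\tfrac12(\tau_{jx}+\tau_{jy}-\tau_{xy}).$$

In a tree, this is the number of edges shared by the paths from $j$ to $x$ and from $j$ to $y$. The strong triangle inequalities give $1\le (x|y)_j\le\tau_{jx}-1$. In a UBT, the leaves other than $j$ fall into two *branches* at the neighbor of $j$, and each branch contributes $1/4$ to the Kraft sum of row $j$.

We use three results from [3].

- (Proposition 3 there.) In a PLM, two of the sums $\tau_{xy}+\tau_{zr}$, $\tau_{xz}+\tau_{yr}$, $\tau_{xr}+\tau_{yz}$ are equal and exceed the third by at least 2. This is the *strong four-point condition*.
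- (Theorem 3 there.) The convex hull of $\Theta_6$ has full dimension 15.
- (Proposition 10 there.) Every PLM satisfies the *weak Buneman inequality*
$$(x|y)_j+(x|z)_j+(y|z)_j\ge4. \tag{3}$$

We also use Azuma's inequality for permutations (see [9]). If a function $f$ of a uniformly random permutation of $n$ elements changes by at most 2 under any transposition, then

$$\Pr[f\le\mathbb Ef-\lambda]\le e^{-\lambda^2/(8n)}. \tag{4}$$

In a *rooted binary tree*, every node other than a leaf has two children. Its *depth matrix* $g$ is indexed by the leaves, and $g_{xy}$ is the depth of the lowest common ancestor of $x$ and $y$. In particular, $g_{xx}$ is the depth of $x$. We write $\mathbf 1$ for the all-ones vector, $\mathbf 1_I$ for the indicator vector of $I$, and $J=\mathbf 1\mathbf 1^\top$.

## 3 Matrices that are hard to tell from PLMs

A *pattern* of order $N$ is a symmetric integer matrix $g$, indexed by a set $X$ of size $N$, with entries in $[0,N]$.

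**Definition 1** *Let $i$ be an index of a symmetric matrix $\sigma$. Grafting $g$ at $i$ replaces $i$ by $X$ and sets*

$$\tau_{xy}=g_{xx}+g_{yy}-2g_{xy},\qquad \tau_{xz}=g_{xx}+\sigma_{iz}\qquad(x,y\in X,\ z\notin X).$$

*The other entries are unchanged. When $\sigma$ is a PLM, we call $\tau$, with any labelling of its indices, a graft of $g$.*

Grafts of depth matrices are PLMs. Consider a linear form $c\cdot\tau=\sum_{x<y}c_{xy}\tau_{xy}$, with $c$ symmetric, and put $c_x=\sum_{y\neq x}c_{xy}$. The form depends on $g$ only through the additive term

$$\varphi_X(g)=\sum_{x\in X}c_xg_{xx}-2\sum_{\substack{x<y\\ x,y\in X}}c_{xy}g_{xy}. \tag{5}$$

If several patterns are grafted at different indices, their terms (5) add up.

**Definition 2** *A pattern $g$ is $t$-hidden if, for every $Z\subseteq X$ with $|Z|\le t$, there is a random rooted binary tree with leaf set $X$ whose expected depth matrix agrees with $g$ on the whole of each row indexed by $Z$.*

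An inequality *involves* $x$ if $c_{xy}\ne0$ for some $y$.

**Proposition 1** *A graft of order $n$ of a $t$-hidden pattern satisfies every linear inequality that is valid for $\Theta_n$ and involves at most $t$ leaves.*

*Proof* Let $Z$ be the set of involved leaves in $X$. Then (5) depends only on the rows in $Z$, so $c\cdot\tau$ is an average of values of $c$ on PLMs. □

In particular, such a graft satisfies the strong triangle inequalities if $t\ge3$.

### 3.1 A flat pattern

For odd $D$, the *flat pattern* has order $N=2^D$, diagonal entries $D$, and all other entries equal to $\gamma=(D-1)/2$.

**Proposition 2** *For large odd $D$, the flat pattern is $2^{\lfloor D/3\rfloor}$-hidden, and its grafts of order $n$ belong to $\mathcal K_n\setminus\Theta_n$.*

*Proof* Put $b=\lfloor D/3\rfloor$ and $t=2^b$. We may assume $|Z|=t$. Take a path of $a$ edges from the root, attach a complete binary tree of height $b$ at its end, and extend each of the $t$ bottom nodes by a path down to depth $D$. Place $Z$ on the ends of these paths by a uniformly random bijection. The common ancestor of two elements of $Z$ has expected depth $a+\mu$, where $\mu\in[0,1)$ depends only on $b$. Choose $a\in\{\gamma-1,\gamma\}$ at random with mean $\gamma-\mu$. The entries in $Z\times Z$ now have the required means.

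At most $H=(t+1)D$ nodes have exactly one child. Create $N-t$ slots at these nodes: $H$ slots cover all of them, and the remaining slots sit at a single such node $p$. Fill the slots with $X\setminus Z$ by an independent uniformly random bijection. At each node, arrange the leaves in its slots into a second subtree.

By symmetry, all entries in $Z\times(X\setminus Z)$ have the same mean. If $p$ is the root, this mean is at most $HD/(N-t)\le\gamma$. If $p$ is the node at depth $D-1$ on the first of the $t$ paths, it is at least

$$\Big(1-\frac H{N-t}\Big)\frac{(t-1)\gamma+D-1}{t}=\Big(1-\frac H{N-t}\Big)\Big(1+\frac1t\Big)\gamma\ge\gamma,$$

because $(t+1)^2D\le N-t$ for large $D$. A suitable mixture of the two choices has mean $\gamma$. Hence the pattern is $t$-hidden.

In a graft, the entries within $X$ equal $D+1$. All other entries are as in the graft of a complete tree of depth $D$. A row in $X$ has Kraft sum $(N-1)2^{-D-1}+2^{-D-1}=1/2$. With Proposition 1, this places the graft in $\mathcal K_n$. Any four leaves of $X$ violate the strong four-point condition. □

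### 3.2 A twisted pattern

To satisfy (2) as well, we only rearrange entries within the rows of a PLM. Let $g^0$ be the depth matrix of the complete binary tree of depth $D=3M$, whose nodes we name by binary strings. Fix a node $v$ at depth $M$. Let $A,A',C,C'$ be the sets of leaves below $v000$, $v100$, $v01$, $v11$, respectively. Let $e$ be the symmetric matrix equal to $-1$ on $A\times C$ and $A'\times C'$, to $+1$ on $A\times C'$ and $A'\times C$, and to 0 on all other pairs. The *twisted pattern* is $g=g^0+e$.

To prove that it is hidden, we need a sufficient condition for membership in the correlation cone [7]. The construction imitates Cholesky's factorization.

**Proposition 3** *Let $L_1,\dots,L_s>0$ satisfy $\sum_i1/L_i\le1/100$. Let $W$ be a symmetric matrix with $W_{ii}\ge L_i$ and off-diagonal entries in $[1,7]$. Then there are weights $w_I\ge0$, for $\emptyset\ne I\subseteq\{1,\dots,s\}$, such that*

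$$W=\sum_Iw_I\mathbf 1_I\mathbf 1_I^\top\qquad\text{and}\qquad[1,7]^s\subseteq\Big\{\sum_Iw'_I\mathbf 1_I:\ 0\le w'_I\le w_I\Big\}.$$

*Proof* Order the indices so that $L_1\le\dots\le L_s$. Then $L_k\ge100k$. Put $m_i=L_i/2$ and define recursively

$$r_{ik}=W_{ik}-\sum_{h<i}\frac{r_{hi}r_{hk}}{m_h}\qquad(i<k).$$

By induction $0\le r_{ik}\le7$, since the sum is at most $98\sum_h1/L_h<1$.

For each $i$, draw a random set with least element $i$ that contains each $k>i$ independently with probability $r_{ik}/m_i$. Give each outcome the weight $m_i$ times its probability. For $i<k$, the sets containing both $i$ and $k$ have total weight $r_{ik}+\sum_{h<i}r_{hi}r_{hk}/m_h=W_{ik}$. The sets containing $k$ have total weight $m_k+\sum_{i<k}r_{ik}\le L_k/2+7k\le W_{kk}$. Adding weight to the singletons gives the first claim.

For $y\in[1,7]^s$, define $r_k=y_k-\sum_{i<k}r_ir_{ik}/m_i$. As before, $0\le r_k\le7$. Multiply the weights of the random sets with least element $i$ by $r_i/m_i\le1$, and omit the added singleton weights. The sets containing $k$ now have total weight $y_k$. □

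**Proposition 4** *For large $M$, the twisted pattern is $\lfloor M/500\rfloor$-hidden.*

*Proof* Let $t=\lfloor M/500\rfloor$ and $|Z|\le t$. We may assume that $Z$ contains a leaf below $v$, since otherwise its rows are those of $g^0$.

Let $S$ be the union of the paths from the root to $Z$. Call a node of $S$ *unary* or *branching* according as it has one or two children in $S$. Fewer than $t$ nodes are branching. Each leaf $x\notin Z$ *hangs* at a unary node, namely its lowest ancestor in $S$.

Conversely, take any rooted tree with leaf set $Z$ and at most two children per node, together with a surjection from $X\setminus Z$ to its unary nodes. Arranging the leaves assigned to each unary node into a second subtree gives a rooted binary tree on $X$. The rows in $Z$ of its depth matrix do not depend on these arrangements. We construct such a tree and surjection at random.

*Step 1: long unary paths.* The $M$ proper ancestors of $v$ include five consecutive unary nodes $p_0,\dots,p_4$, listed downward. Let $p_5$ be the child of $p_4$ in $S$.

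Consider the $M$ layers of edges of $S$ between depths $M+3$ and $2M+3$. Cutting at the branching nodes splits these edges into at most $2t$ descending paths, which we call *chains*. A chain of length $\ell$ meets $\ell$ layers. Hence, for some layer, the sum of $1/\ell$ over the chains that meet it is at most $2t/M\le1/250$.

Number from 1 to $s\le t$ the chains that meet this layer and lie below $p_5$. Let $o_i$ and $u_i$ be the first and last interior nodes of chain $i$, and let $L_i$ be their distance. Then $\sum_i1/L_i\le1/100$. Every element of $Z$ below $p_0$ lies below exactly one $u_i$.

*Step 2: what must be achieved.* A *frame* is a rooted tree with leaves $u_1,\dots,u_s$, in which the root has one child and every node has at most two. Its *inner ports* are the nonroot nodes with one child. Its *ports* are the inner ports, the root, and the leaves. The *column* of a port $p$ is the vector $\operatorname{col}(p)$ whose $i$-th entry is the depth in the frame of the lowest common ancestor of $p$ and $u_i$. For a frame $F$, let $G(F)$ be the matrix with columns $\operatorname{col}(u_1),\dots,\operatorname{col}(u_s)$.

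The part of $S$ between $p_0$ and the $u_i$ is a frame $F^*$. Call the leaves hanging at its inner ports *free*. The entry $e_{xz}$ depends only on the ancestors of $x$ and $z$ at depth $M+3$. We may therefore define $e^x_i=e_{xz}$ for $z$ below $u_i$, and $E_{ik}=e^x_i$ for $x$ below $u_k$. Note that $E_{ii}=0$.

We replace $F^*$ by a random frame $F$ and reassign the free leaves to ports of $F$. Everything else stays in place. It suffices to ensure that:

(a) $\mathbb E\,G(F)=G(F^*)+E$;

(b) a free leaf $x$ that hangs at $p$ in $F^*$ is sent to a port whose expected column is its *target* $\operatorname{col}(p)+e^x$;

(c) every inner port of $F$ receives a leaf.

Indeed, let $z\in Z$ and $x\in X$. If both lie below $p_1$, then (a) or (b) gives their entry the required mean. Otherwise their entry is unchanged and $e_{xz}=0$.

*Step 3: the random frame.* Obtain $F_0$ from $F^*$ by contracting the path $p_0\dots p_4$ into the root and each path $o_i\dots u_i$ into the leaf $u_i$. Then

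$$G(F^*)=G(F_0)+4J+\operatorname{diag}(L).$$

For each nonempty $I\subseteq\{1,\dots,s\}$, fix a frame $F_I$ with $2s+1$ nodes and an inner port $a_I$ below which lie exactly the leaves $u_i$, $i\in I$. Subdividing the edge below $a_I$ by $\lambda$ nodes adds $\lambda\mathbf 1_I\mathbf 1_I^\top$ to $G(F_I)$. The subdivided frame has ports with columns $\operatorname{col}(a_I)$ and $\operatorname{col}(a_I)+\lambda\mathbf 1_I$.

Put $\varepsilon=1/D$, $\varepsilon'=\varepsilon/(2^s-1)$, and

$$W=\operatorname{diag}(L)+4J+E+\Big(\varepsilon G(F_0)-\varepsilon'\sum_IG(F_I)\Big).$$

The frames $F_0$ and $F_I$ have depth at most $D$, so the matrix in parentheses has entries in $[-1,1]$. Proposition 3 therefore applies, and gives weights $w_I\le\max_iW_{ii}\le D$.

With probability $1-\varepsilon$, let $F=F_0$. For each $I$, with probability $\varepsilon'$, let $F$ be $F_I$ subdivided by $\lambda$ nodes, where $\lambda$ is $w_I/\varepsilon'$ rounded up or down at random so as to keep its mean. Then

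$$\mathbb E\,G(F)=(1-\varepsilon)G(F_0)+\varepsilon'\sum_IG(F_I)+W=G(F^*)+E,$$

which is (a). Every outcome has at most $H=2^{t+1}D^2$ nodes.

*Step 4: the targets.* Let $\Omega$ be the set of expected columns of randomized rules that select a port of $F$. This set is convex. It contains 0 and the columns of $G(F^*)+E$. For each port $p'$ of $F_0$, it also contains

$$(1-\varepsilon)\operatorname{col}(p')+\varepsilon'\sum_I\operatorname{col}(a_I)+\sum_Iw'_I\mathbf 1_I\qquad(0\le w'_I\le w_I).$$

The sum of the first two terms is within 1 of $\operatorname{col}(p')$ in each coordinate. By Proposition 3,

$$\operatorname{col}(p')+[2,6]^s\subseteq\Omega. \tag{6}$$

In particular, $[2,6]^s\subseteq\Omega$. Now let a free leaf $x$ hang at $p$. There are three cases.

- If $p=p_j$ with $1\le j\le4$, the target is $j\mathbf 1$, which lies on the segment from 0 to $4\cdot\mathbf 1$.
- If $p$ lies on the path from $p_5$ to some $o_i$, ends included, let $p'$ be its image in $F_0$. The target is $\operatorname{col}(p')+4\cdot\mathbf 1+e^x$, and (6) applies.
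- If $p$ lies strictly between $o_i$ and $u_i$, the target is a convex combination of the target at $o_i$ and column $i$ of $G(F^*)+E$.

So every target belongs to $\Omega$.

*Step 5: covering the inner ports.* Let $P$ be the set of leaves hanging at $p_4$. Their target is $4\cdot\mathbf 1$, and $|P|\ge2^{2M}\ge H^2$ for large $M$. Independently of $F$, choose a uniformly random sequence of $H$ distinct elements of $P$. Send the $k$-th to the $k$-th inner port of $F$, or to the root if there is none. This gives (c).

Each $x\in P$ is chosen with probability $\alpha=H/|P|\le1/H$. Conditionally on being chosen, its expected column is some $f\in[0,H]^s$. If it is not chosen, let it follow a rule with expected column

$$\frac{4\cdot\mathbf 1-\alpha f}{1-\alpha}\in[2,6]^s.$$

Its overall expected column is then $4\cdot\mathbf 1$. Every other free leaf follows a rule from Step 4. This gives (b). □

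**Proposition 5** *For large $M$, the grafts of order $n$ of the twisted pattern belong to $\mathcal M_n\setminus\Theta_n$.*

*Proof* Passing from $g^0$ to $g$ exchanges the values $M+1$ and $M$ on the four modified blocks. Since $|A|=|A'|$ and $|C|=|C'|$, each row of a graft of $g$ is a rearrangement of the same row of the corresponding graft of $g^0$, which is a PLM. So the range of the entries, Kraft's equalities, and (2) are preserved. The strong triangle inequalities follow from Propositions 1 and 4.

Take $x\in A$, $y$ below $v001$, and $z\in C$. Then $(g_{xy},g_{yz},g_{xz})=(M+2,M+1,M)$. With any fourth leaf outside $X$, the three sums in the four-point condition are distinct. □

## 4 Lower bounds

Proposition 1 covers only inequalities on few leaves. For an arbitrary inequality, we show that a few leaves usually account for all large coefficients inside a randomly labelled pattern. Replacing the pattern by a tree then has a small cost, which can be recovered elsewhere in the tree.

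**Proposition 6** *Let $n$ be large, and let $g$ be a $t$-hidden pattern of order $N$, where $3\le t\le N\le n^{1/7}$. There is a random graft $\tau$ of $g$, of order $n$, that violates any given linear inequality valid for $\Theta_n$ with probability at most $3n^{-\lfloor t/3\rfloor/21}$.*

*Proof* Let $q=\lfloor(n-N)/5\rfloor$, and fix a UBT with $1+q+(n-N-5q)$ leaves. Graft $g$ at one leaf. At each of $q$ other leaves, graft an independent uniformly random rooted binary tree on five labelled positions, which we call a *quintet*. There are 105 such trees. Finally, label all $n$ positions by an independent uniformly random permutation.

Attaching a sixth leaf to the root identifies the depth matrices of a quintet with $\Theta_6$ by an affine bijection. Since $\Theta_6$ is full-dimensional, the maximum of a linear form over these matrices minus its minimum is a norm on the coefficients. So there is an absolute constant $\kappa>0$ such that, for each quintet $Y$,

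$$\max\varphi_Y-\min\varphi_Y\ge\kappa\max\{|c_x|,|c_{xy}|:\ x,y\in Y,\ x\neq y\}. \tag{7}$$

Fix a valid inequality $c\cdot\tau\ge\beta$ and put $K=\lfloor n^{2/3}\rfloor$. Call *heavy* the $K$ labels with the largest $|c_x|$ and the $Kn$ pairs with the largest $|c_{xy}|$, breaking ties arbitrarily. Let $\theta_1$ be the least $|c_x|$ of a heavy label, let $\theta_2$ be the least $|c_{xy}|$ of a heavy pair, and put $\theta=\max\{\theta_1,\theta_2\}$.

*The cost of replacing the pattern.* Put $u=\lfloor t/3\rfloor$. The set $X$ contains $u$ heavy labels with probability at most $(KN/n)^u$. It contains $u$ disjoint heavy pairs with probability at most $(Kn)^u(N/n)^{2u}$. Both bounds are at most $n^{-u/21}$.

Suppose neither event occurs. Let $Z$ consist of the heavy labels in $X$ and the ends of a maximal matching of heavy pairs in $X$. Then $|Z|\le t$, and $|c_x|,|c_{xy}|\le\theta$ for all $x,y\in X\setminus Z$. Replacing $g$ by the random tree of Definition 2 changes (5), in expectation, by at most $\theta N\big(N+2\binom N2\big)=\theta N^3$. So some rooted binary tree on $X$ increases $c\cdot\tau$ by at most $\theta N^3$.

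*The gain from the quintets.* Call a quintet *rich* if the maximum on the right of (7) is at least $\theta$. If $\theta=\theta_1$, at least $(K-N-4)/5\ge K/6$ quintets are rich. If $\theta=\theta_2$, count the quintets whose first two positions carry a heavy pair. This count has mean $qKn/\binom n2\ge K/3$, and a transposition changes it by at most 2. By (4), it is at least $K/6$ except with probability $e^{-\Omega(n^{1/3})}$.

Given the labelling, each quintet $Y$ maximizes $\varphi_Y$ with probability at least $1/105$, independently of the others. By Chernoff's bound, at least $K/1000$ rich quintets do so, except with total probability $e^{-\Omega(n^{1/3})}$. Replacing their trees by minimizers decreases $c\cdot\tau$ by at least

$$\kappa\theta K/1000\ge\theta n^{3/7}\ge\theta N^3.$$

The effects of all these replacements add up. Together they produce a PLM $\tau'$ with $c\cdot\tau\ge c\cdot\tau'\ge\beta$. The exceptional events have probability at most $2n^{-u/21}+e^{-\Omega(n^{1/3})}\le3n^{-u/21}$, since $u\le n^{1/7}$. □

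**Theorem 1** *For large $n$,*

$$\rho(\mathcal M_n)\ge n^{\Omega(\log n)}\qquad\text{and}\qquad\rho(\mathcal K_n)\ge2^{n^{1/21}}.$$

*Moreover, every linear system in the entries $\tau_{xy}$ whose solution set in $\mathcal M_n$ is $\Theta_n$ contains an inequality that involves $\Omega(\log n)$ leaves.*

*Proof* A system defining $\Theta_n$ within $\mathcal A$ consists of valid inequalities. If all grafts of $g$ lie in $\mathcal A\setminus\Theta_n$, each of them violates one of these inequalities. By Proposition 6 and the union bound, $\rho(\mathcal A)\ge\frac13n^{\lfloor t/3\rfloor/21}$.

For $\mathcal M_n$, use the largest twisted pattern of order at most $n^{1/7}$, which has $t=\Omega(\log n)$. For $\mathcal K_n$, use the largest flat pattern of order at most $n^{1/7}$. It has $t=\Omega(n^{1/21})$ and gives the bound $2^{\Omega(n^{1/21}\log n)}$. The last claim follows from Propositions 1, 4, and 5. □

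## 5 A matching characterization of $\Theta_n$

We first show that, on the manifold, conditions on a bounded number of indices force an entry equal to 2. This allows us to contract cherries repeatedly. We then show that an index created by contractions can be located using $O(\log n)$ original leaves.

A *partial PLM* is a principal submatrix of a PLM of any order. The leaf distances of a UBT with positive integer edge lengths form a partial PLM: subdivide the edges and attach a leaf to each new node.

Put $R=2^{16}$ and $k_0=2^R$. A matrix is *consistent* if each principal submatrix of order at most $k_0$ is a convex combination of partial PLMs. A consistent matrix satisfies the strong triangle inequalities and (3).

**Proposition 7** *Let $\sigma$ be a consistent integer matrix that satisfies Kraft's equalities. Suppose that $\sum_{y\ne j}\sigma_{jy}2^{-\sigma_{jy}}<2$, and let $B=\{y:\sigma_{jy}\le4\}$, so that $j\in B$. Then:*

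*(i) the restriction of $\sigma$ to $B$ is a partial PLM;*

*(ii) if $\sigma_{jx}=\sigma_{jx'}=3$ and $\sigma_{xx'}=4$, then $(x|z)_j+(x'|z)_j=3$ for all $z\notin\{j,x,x'\}$.*

*Proof* Let $Y=\{y:\sigma_{jy}\le R\}$. Kraft's equality gives $|B|\le9$ and $|Y|<k_0$. Fix any index $z$, and let $\xi$ be a random partial PLM on $Y\cup\{z\}$ whose mean is the restriction of $\sigma$.

By hypothesis, $\sum_{y\notin Y}2^{-\sigma_{jy}}\le2/R$. For $x\in B$ and $y\notin Y$, the strong triangle inequality gives $\sigma_{xy}\ge\sigma_{jy}-2$. Hence $\sum_{y\notin Y}2^{-\sigma_{xy}}\le8/R$. The Kraft sums of $\xi$ are at most $1/2$, so

$$\sum_{y\in Y\setminus\{x\}}\big(\mathbb E\,2^{-\xi_{xy}}-2^{-\sigma_{xy}}\big)\le8/R.$$

Every integer $d$ satisfies $2^{-d}\ge1-\frac34d+\frac14|d|$. Each term of the sum is therefore at least $\frac142^{-\sigma_{xy}}\,\mathbb E|\xi_{xy}-\sigma_{xy}|$.

Let $\Delta$ be the sum of $|\xi_{xy}-\sigma_{xy}|$ over the unordered pairs in $B$. Since $\sigma_{xy}\le6$ on $B$,

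$$\mathbb E\Delta\le\frac92\cdot\frac{2^{11}}R=\frac9{64}.$$

As $\Delta$ is an integer, it vanishes with positive probability. This proves (i).

For (ii), let $\zeta$ be the value of $(x|z)_j+(x'|z)_j$ in $\xi$. If $\Delta=0$, then $x$ and $x'$ are at distance 3 from $j$ in different branches. The leaf $z$ lies in one of these branches, so $\zeta=2+1=3$. If $\Delta\ge1$, then $2\le\zeta\le\xi_{jx}+\xi_{jx'}-2\le4+\Delta$. In both cases $|\zeta-3|\le2\Delta$, so $|\mathbb E\zeta-3|<1/2$. But $\mathbb E\zeta$ is the value of the same expression in $\sigma$, which is a multiple of $1/2$. □

**Proposition 8** *A consistent integer matrix $\sigma$ of order $m\ge4$ that satisfies Kraft's equalities and the manifold equation has an entry equal to 2.*

*Proof* Suppose that all off-diagonal entries are at least 3. By (2), some row $j$ satisfies the hypothesis of Proposition 7. For a set $L$ of indices other than $j$, put

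$$\mu_j(L)=\sum_{y\in L}2^{-\sigma_{jy}},\qquad\delta_j(L)=\sum_{y\in L}(\sigma_{jy}-4)2^{-\sigma_{jy}}.$$

The hypothesis says that $\delta_j$ is negative on the set of all these indices. So the number $\nu$ of entries equal to 3 in row $j$ is positive. By Proposition 7(i), we may realize $\sigma$ on $B$ within a UBT. No two elements of $B$ form a cherry of this tree. Hence each branch contains at most one element of $B$ at distance 3 from $j$, and $\nu\le2$.

*Case $\nu=1$.* Since $\delta_j$ is negative, the indices outside $B$ have total mass $\mu_j$ less than $1/8$. This mass is a multiple of $1/16$, so $\mu_j(B\setminus\{j\})\ge7/16$. The mass of $B$ in each branch is a multiple of $1/16$ and at most $1/4$, so in one branch it equals $1/4$. All leaves of that branch belong to $B$. The branch is either a single leaf at distance 2 from $j$ or contains a cherry, a contradiction.

*Case $\nu=2$.* Let $\sigma_{jx}=\sigma_{jx'}=3$. The two leaves lie in different branches, so $\sigma_{xx'}=4$. Let $U$ be the set of indices other than $j,x,x'$, so that $\mu_j(U)=1/4$. For $y\in U$, put $a_y=(x|y)_j$. By Proposition 7(ii), $(x'|y)_j=3-a_y$, and $a_y\in\{1,\frac32,2\}$. Kraft's equalities for $x$ and $x'$ become

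$$\sum_{y\in U}2^{-\sigma_{jy}}4^{a_y}=\frac52=\sum_{y\in U}2^{-\sigma_{jy}}4^{3-a_y}.$$

The quantity $4^a+4^{3-a}$ equals 20 for $a\in\{1,2\}$ and 16 for $a=\frac32$. Adding the two equations shows that $a_y=\frac32$ never occurs. Either equation then shows that the values 1 and 2 have mass $1/8$ each.

Thus $\{x\}\cup\{y:a_y=2\}$ and $\{x'\}\cup\{y:a_y=1\}$ partition the indices other than $j$ into two sets of mass $1/4$. On one of them $\delta_j$ is negative. Hence there are distinct indices $i,r$ and a set $L$, containing neither, such that

$$(r|y)_i=1\ \ \text{for all }y\in L,\qquad\mu_i(L)=\tfrac14,\qquad\delta_i(L)<0. \tag{8}$$

Choose a triple $(i,r,L)$ satisfying (8) with $|L|$ minimum. Since $\delta_i(L)<0$, some $z\in L$ has $\sigma_{iz}=3$. Put $L'=L\setminus\{z\}$. For $y\in L'$, inequality (3) gives $(z|y)_i\ge2$, while $(z|y)_i\le\sigma_{iz}-1=2$. So $\sigma_{zy}=\sigma_{iy}-1$ and $(i|y)_z=1$. It follows that

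$$\mu_z(L')=2\mu_i(L')=\tfrac14,\qquad\delta_z(L')=2\big(\delta_i(L')-\mu_i(L')\big)=2\delta_i(L)<0.$$

Then $(z,i,L')$ satisfies (8), contradicting minimality. □

**Theorem 2** *There is a system of $n^{O(\log n)}$ linear inequalities in the entries $\tau_{xy}$, each involving $O(\log n)$ leaves, whose solution set in $\mathcal M_n$ is $\Theta_n$. Consequently, $\rho(\mathcal M_n)=n^{\Theta(\log n)}$.*

*Proof* Let $\tau\in\mathcal M_n\setminus\Theta_n$. We construct a valid inequality that $\tau$ violates, and then count the inequalities so obtained.

*Contraction.* In a matrix $\sigma$ of order at least 4, call $i$ and $j$ *twins* if $\sigma_{ij}=2$ and $\sigma_{iy}=\sigma_{jy}$ for all other $y$. To contract them, replace them by one index with entries $\sigma_{iy}-1$. This preserves integrality and Kraft's equalities. It lowers the left side of (2) by $1+4\sum_{y\ne i,j}2^{-\sigma_{iy}}=2$, so it preserves the manifold equation. Kraft's equalities keep all off-diagonal entries at least 2.

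Starting from $\tau$, contract twins for as long as possible, and let $\sigma$ be the result. Then $\tau$ is obtained from $\sigma$ by grafting a rooted binary tree $T_i$, possibly a single node, at each index $i$. If $\sigma$ had order 3, its off-diagonal entries would all equal 2 and $\tau$ would be a PLM. So $\sigma$ has order at least 4 and no twins.

Under the strong triangle inequalities, any entry equal to 2 joins twins. By Proposition 8, $\sigma$ is therefore not consistent. Fix a set $Y$ of indices, with $3\le|Y|\le k_0$, on which $\sigma$ is not a convex combination of partial PLMs.

*Locating the roots.* For $i\in Y$, choose a leaf $a_i$ of $T_i$ of minimum depth $h_i$. Then $h_i\le\log_2n$. For $1\le d\le h_i$, choose a leaf $w_{i,d}$ of $T_i$ whose lowest common ancestor with $a_i$ is at distance $d$ from $a_i$. For $1\le d\le h_i+1$, put

$$V_{i,d}=\{w_{i,d},\dots,w_{i,h_i}\}\cup\{a_k:\ k\in Y\setminus\{i\}\}.$$

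Consider the affine forms

$$(w_{i,d}\,|\,y)_{a_i}-d\qquad(i\in Y,\ 1\le d\le h_i,\ y\in V_{i,d+1}), \tag{9}$$

and call $d$ their *level*. All of them vanish at $\tau$.

We claim that if the forms of level less than $d$ vanish at a PLM $\xi$, then

$$(y|z)_{a_i}\ge d\quad\text{in }\xi,\ \text{ for all distinct }y,z\in V_{i,d}. \tag{10}$$

For $d=1$, this is the strong triangle inequality. For $d>1$, the paths from $a_i$ to $y$ and to $z$ both leave the path from $a_i$ to $w_{i,d-1}$ after exactly $d-1$ edges. The node where they leave has degree 3, so they also share their next edge. This proves (10).

Let $\Phi\subseteq\Theta_n$ be the set on which all forms (9) vanish. For $\xi\in\Phi$, the leaves $a_i$, $i\in Y$, span a UBT with positive integer edge lengths. By (10) with $d=h_i+1$, the external edge at $a_i$ has length at least $h_i+1$. Shortening it by $h_i$, for each $i$, shows that the entries

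$$\xi_{a_ia_k}-h_i-h_k\qquad(i,k\in Y,\ i\ne k)$$

form a partial PLM. At $\tau$, the same expressions equal $\sigma_{ik}$. Since $\Phi$ is finite, the choice of $Y$ gives an affine function $f$ of these entries with $f\ge0$ on $\Phi$ and $f(\tau)<0$.

*Lifting.* List the forms (9) as $\lambda_1,\dots,\lambda_p$ by increasing level. By (10), $\lambda_r\ge0$ on the PLMs at which $\lambda_1,\dots,\lambda_{r-1}$ vanish. Since $\Theta_n$ is finite, we can choose multipliers $b_p,\dots,b_1$, in this order, so large that $f+\sum_{l\ge r}b_l\lambda_l\ge0$ on those PLMs. The final inequality

$$f+\sum_{l=1}^pb_l\lambda_l\ge0$$

is valid for $\Theta_n$ and violated by $\tau$. It involves at most $k_0(1+\log_2n)$ leaves.

*Counting.* The inequality can be chosen to depend only on the sequences $(a_i,w_{i,1},\dots,w_{i,h_i})$, $i\in Y$, and on the restriction of $\sigma$ to $Y$. It cuts off every $\tau$ that yields these data. There are at most $k_0$ sequences, each with at most $1+\log_2n$ labels, and at most $k_0^2$ integer entries in $[0,n]$. So $n^{O(\log n)}$ inequalities suffice. The last assertion follows from Theorem 1. □

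## 6 Open questions

Theorem 2 determines $\log\rho(\mathcal M_n)$ up to a constant factor, but the two constants are far apart. In particular, $k_0$ is enormous. It would be useful to know whether Proposition 8 already follows from a short explicit list of inequalities. Their liftings could then be tested as cuts for the BMEP.

A second question is the order of $\rho(\mathcal K_n)$. We did not optimize the exponent $1/21$, and we do not know whether $\rho(\mathcal K_n)\ge2^{\Omega(n)}$.

A third question is whether the lifted inequalities of Section 5 can be chosen to have coefficients polynomial in $n$.

## References

1. P. Buneman, *A note on the metric properties of trees*, Journal of Combinatorial Theory, Series B, 17 (1974), pp. 48–50.
2. D. Catanzaro, R. Pesenti, and R. Ronco, *Characterizing path-length matrices of unrooted binary trees*, LIDAM Discussion Paper CORE 2024/28, 2024.
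3. D. Catanzaro, R. Pesenti, A. Sapucaia, and L. Wolsey, *Optimizing over path-length matrices of unrooted binary trees*, Mathematical Programming (2025), doi:10.1007/s10107-025-02226-z. CORE Reprint 3321.
4. D. Catanzaro, R. Pesenti, and L. Wolsey, *On the balanced minimum evolution polytope*, Discrete Optimization, 36 (2020).
5. S. O. Chan, J. R. Lee, P. Raghavendra, and D. Steurer, *Approximate constraint satisfaction requires large LP relaxations*, Journal of the ACM, 63 (2016).
6. L. Chindelevitch, M. Penn, and S. Bhatt, *A compact weight-space integer programming formulation for balanced minimum evolution*, arXiv:2610.23947, 2026.
7. M. Deza and M. Laurent, *Geometry of Cuts and Metrics*, Springer, 1997.
8. V. Kaibel and S. Weltge, *Lower bounds on the sizes of integer programs without additional variables*, Mathematical Programming, 154 (2015), pp. 407–425.
9. C. McDiarmid, *On the method of bounded differences*, in Surveys in Combinatorics 1989, Cambridge University Press, 1989, pp. 148–188.
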